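# Scenario Lattices of Dimension-Free Size for Gaussian Random Walks and Symmetric Autoregressions

Claude

*Autonomous unpublished manuscript*

Scenario trees grow exponentially in the number of stages $T$, and known guarantees for scenario lattices of a random walk require exponentially many nodes in its dimension $d$. We show that both effects can be avoided for Gaussian random walks by attaching random states to a low-dimensional binomial lattice. We consider problems with measurable data and a fixed finite number of endogenous states, in which skipping a stage changes the value by at most one in mean square. For small $\varepsilon$ and $T\ge\varepsilon^{-6}$, a lattice with $T^{O(1/\varepsilon^2)}$ nodes per stage yields the optimal value and a first-stage decision with expected error $\varepsilon T$, in every dimension. In the same range, $T^{\Theta(\min\{d,\varepsilon^{-2}\})}$ nodes are necessary and sufficient among all random lattices that do not depend on the problem. A second dimension-free bound, quasi-polynomial in $T$ and in the number of endogenous states, covers Gaussian autoregressions with isotropic noise and a symmetric, non-explosive coefficient matrix. It applies to optimal stopping and gas storage.

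*Key words:* stochastic programming, dynamic programming, scenario lattices, curse of dimensionality, random projections

## 1. Introduction

Before a multi-stage stochastic program is solved, its data process is usually replaced by a process with finitely many states. Conditional sampling gives a scenario tree whose accuracy does not depend on the dimension of the data, but whose size is exponential in the number of stages (Kearns et al. 2002, Shapiro 2006). For Markov processes, scenarios can instead be recombined into a lattice. The standard construction quantizes the distribution of every stage and has error bounds of order $N^{-1/d}$ for $N$ nodes in dimension $d$ (Bally and Pagès 2003).

Löhndorf and Wozabal (n.d.) train such lattices by a quasi-Newton method. They value a gas storage with 24-dimensional prices to within 3% using 100 nodes per stage. For a 10-dimensional random walk over 100 stages, a gap of 14% remains with 1000 nodes. They point to the lack of performance guarantees for lattices and conjecture that more dispersed nodes give better policies. Their experiments raise a basic question: must a lattice that is accurate over a long horizon grow with the dimension at all?

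Wasserstein distances cannot settle this question. By the Gaussian rate-distortion bound, every distribution with $N$ atoms has squared 2-Wasserstein distance at least $dN^{-2/d}$ from the standard normal distribution. If $\ln N\ll d$, this is hardly better than a single atom.

Random grids are the closest earlier approach to ours. Rust (1997) obtains polynomial complexity under uniform bounds on the transition densities, which Bray (2022) shows to be very restrictive in high dimension. The stochastic mesh of Broadie and Glasserman (2004) uses likelihood ratios whose second moments are exponential in $d$ for a random walk. For Gaussian transitions, the weighted mesh of Belomestny et al. (2024) has complexity polynomial in $T$, with a degree that is linear in $d$. The data-driven bound of Park and Hanasusanto (2025) also has a degree that grows with the dimension.

Other methods use the decision problem itself. Redmann (2022) reduces the dimension of asset price models for optimal stopping. Chen and Goldberg (2018) solve stopping problems, and Cetin et al. (2025) packing problems, by nested simulation at a cost that is dimension-free and polynomial in $T$ for fixed accuracy. These two algorithms allow far more general processes than we do, but they do not produce a discretization that can be reused for other problems.

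Our contributions are as follows. In Section 2, we construct a random lattice for Gaussian autoregressions with isotropic noise and a symmetric, non-explosive coefficient matrix. Its graph is a product of $m$ binomial lattices, and its error is of order $m^{-1/2}$ for every $d$. The error is measured in units of the *delay cost*, the value lost by skipping a stage. The problems have finitely many endogenous states and need not be convex or continuous in the data. For a scalar coefficient, fixed accuracy, and a fixed number of endogenous states, the lattice has size polynomial in $T$ (Theorem 1). In general its size is quasi-polynomial (Theorem 2). To our knowledge, these are the first problem-independent discretizations whose guaranteed size is both dimension-free and subexponential in $T$.

In Section 3, we show that the construction is optimal for high-dimensional random walks, up to a constant in the exponent. For the problems of Theorem 1, small $\varepsilon$, and $T\ge\varepsilon^{-6}$, the minimal number of nodes is $T^{\Theta(\min\{d,\varepsilon^{-2}\})}$ (Theorem 3). Thus the dimension matters until it reaches $\varepsilon^{-2}$, and no further. We also show that no problem-independent lattice has size polynomial in $d$, $T$, and $1/\varepsilon$ jointly, even for optimal stopping.

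Several ideas come from other fields. The construction is a dynamic analogue of the projection of Johnson and Lindenstrauss (1984), and its leading error is that of the trace estimator of Hutchinson (1989). Klartag and Regev (2011) use hypercontractivity to analyze sampling by random subspaces, and Barak et al. (2015) build small graphs that imitate a high-dimensional noise operator. Our lower bound uses Fourier features (Rahimi and Recht 2007) and is related to information-theoretic memory bounds for streaming algorithms (Braverman et al. 2020).

*Notation:* We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for $L^p$ norms, and $\mathrm i$ for the imaginary unit. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## 2. An Algorithm to Generate Dimension-Free Lattices

Section 2.1 defines the problems and reduces their error to one-step errors. Section 2.2 builds the lattice, Section 2.3 analyzes it, and Section 2.4 gives examples.

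### 2.1. Decision Problems and Scenario Lattices

ASSUMPTION 1. *We have $T\ge2$, $\xi_0=0$, and $\xi_t=\Theta\xi_{t-1}+G_t$ for $t\in[T]$. The $G_t$ are independent standard normal vectors in $\mathbb R^d$, and $\Theta$ is symmetric with eigenvalues in $[-1,1]$.*

The problem data will be measurable functions of $(t,\xi_t)$. Initial values, deterministic drifts, and log-normal models are therefore included. If $\Theta=\theta I$, so is an arbitrary covariance matrix of the innovations. After rotating and multiplying some coordinates by $(-1)^t$, we may assume that $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d)$ with $\theta_j\in[0,1]$. We write $Kf(x)=\mathbb Ef(\Theta x+G_1)$.

A decision problem has a finite set $S$ of endogenous states and an initial state $s_0$. In stage $t=0,\dots,T$, the decision maker observes $\xi_t$ and moves from $s$ to a state $s'$ in a nonempty set $S_t(s,\xi_t)$. The reward $C_t(s,s',\xi_t)$ is square integrable, and all data are measurable. Decisions that do not affect later stages can be maximized out in $C_t$. With $V_{T+1}=0$, the value functions are

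$$V_t(s,x)=\max_{s'\in S_t(s,x)}\{C_t(s,s',x)+KV_{t+1}(s',x)\},\tag{1}$$

and the optimal value is $v=V_0(s_0,0)$.

DEFINITION 1. The *delay cost* is $a_t(s,x)=V_t(s,x)-KV_{t+1}(s,x)$. A problem is *normalized* if $T^{-1}\sum_{t=1}^T\mathbb E\,a_t(s,\xi_t)^2\le1$ for all $s\in S$.

By telescoping,

$$V_t(s,\cdot)=\sum_{u=t}^TK^{u-t}a_u(s,\cdot).\tag{2}$$

A normalized problem therefore has $\|V_t(s,\xi_t)\|_2\le T$ for $t\ge1$, and $\varepsilon T$ is the natural scale for its error.

A *lattice* is a finite Markov chain $\Phi_0,\dots,\Phi_T$ with a deterministic root, together with a state $\bar\xi_t(\varphi)\in\mathbb R^d$ for every node $\varphi$ of stage $t$. The root has state $0$. The *width* is the largest number of nodes in a stage. The distribution of a *random lattice* may depend on the process, but not on the decision problem.

Let $P$ be the transition operator of the lattice. Replacing $x$ by $\bar\xi_t(\varphi)$ and $K$ by $P$ in (1) defines $\bar V_t(s,\varphi)$ and $\bar v$. Let

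$$\Delta=\max_{s\in S}|P\bar V_1(s,\Phi_0)-KV_1(s,0)|.$$

Then $|\bar v-v|\le\Delta$, and a first-stage decision that is optimal on the lattice is $2\Delta$-optimal in the true problem. The one-step errors involve only the true value functions:

$$e_t(s,\varphi)=\sum_{\varphi'}P(\varphi,\varphi')\,V_{t+1}(s,\bar\xi_{t+1}(\varphi'))-KV_{t+1}(s,\bar\xi_t(\varphi)).$$

The following comparison is standard (cf. Rust 1997).

LEMMA 1. *Every random lattice satisfies $\mathbb E\Delta\le\sum_{t=0}^{T-1}\mathbb E\max_s|e_t(s,\Phi_t)|$.*

*Proof.* Let $\Delta_t(\varphi)=\max_s|P\bar V_{t+1}(s,\varphi)-KV_{t+1}(s,\bar\xi_t(\varphi))|$, with $\Delta_T=0$. By (1), $|\bar V_t(s,\varphi)-V_t(s,\bar\xi_t(\varphi))|\le\Delta_t(\varphi)$. Hence $\Delta_t\le P\Delta_{t+1}+\max_s|e_t(s,\cdot)|$, and iteration gives the claim. □

### 2.2. Building the Lattice

Let $\sigma_{tj}^2=\sum_{k<t}\theta_j^{2k}$ be the variance of $\xi_{tj}$. For $0\le t<T$, define $\alpha_{tj}\in(0,\pi/2]$ by

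$$\sin\alpha_{tj}=\frac1{\sigma_{t+1,j}}\ge T^{-1/2},\qquad\cos\alpha_{tj}=\frac{\theta_j\sigma_{tj}}{\sigma_{t+1,j}}.$$

We will represent a step of the standardized process as a rotation by $\pm\alpha_{tj}$. To make these rotations recombine, we first round the angles.

LEMMA 2. *Let $m\in\mathbb N$ and $\eta=1/(2mT^2)$. There are $\beta_0,\dots,\beta_{T-1}\in\mathbb R^d$ with $\alpha_{tj}-\eta\le\beta_{tj}<\alpha_{tj}$ such that, for every $t$, the sums $\pm\beta_0\pm\dots\pm\beta_{t-1}$ take at most $M$ values. We can take $M=8mT^3$ if $\Theta=\theta I$, and $M=\exp(C\ln^3(mT))$ in general.*

*Proof.* If $\Theta=\theta I$, take the largest multiple of $\eta$ strictly below $\alpha_{tj}$. There are at most $\pi T/\eta+1\le8mT^3$ sums.

In general, regard $\alpha_{tj}$ as a function $\alpha_t(\theta)$ of $\theta=\theta_j$. On $[0,1)$,

$$\cos\alpha_t=\frac{\theta\sqrt{1-\theta^{2t}}}{\sqrt{1-\theta^{2t+2}}},\qquad\sin\alpha_t=\frac{\sqrt{1-\theta^2}}{\sqrt{1-\theta^{2t+2}}}.$$

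With principal roots, both right-hand sides are analytic in the unit disc, and their squares add to one. Thus $\cos\alpha_t+\mathrm i\sin\alpha_t$ has no zero, and $\alpha_t$ extends analytically to the disc. Since $\operatorname{Re}\sin\alpha_t>0$, we have $0<\operatorname{Re}\alpha_t<\pi$.

By Carathéodory's lemma, an analytic function $F$ with positive real part on the disc has Taylor coefficients of positive order bounded by $2\operatorname{Re}F(0)$. Hence all coefficients of $z\mapsto\alpha_t(1-2^{-l}+2^{-l}z)$ are at most $\pi$ in absolute value, for every $l\ge0$.

Put $h=\eta/8$ and $L=\lceil\log_2(7T^2/h)\rceil$. On the interval $[1-2^{-l},1-2^{-l-1})$ with $0\le l<L$, we have $0\le z<1/2$. Keep the first $L$ Taylor terms and round their coefficients to multiples of $h$. The error is at most $2h$.

On $[1-2^{-L},1]$, use the rounded constant $\alpha_t(1)$. Since $\cot^2\alpha_t=\sum_{k=1}^t\theta^{2k}$, the error there is at most $T^22^{-L}+h/2\le2h$.

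Subtracting $3h$ gives $\beta_t$. Every signed sum is determined by $L^2+1$ integers of absolute value at most $4T/h$, which proves the bound on $M$. □

In the following algorithm, a complex normal variable has independent standard normal real and imaginary parts. Note that $0<\beta_{tj}<\alpha_{tj}\le\pi/2$, so $\kappa_{tj}=\cos\alpha_{tj}/\cos\beta_{tj}$ lies in $[0,1)$.

> **Algorithm 1: Dimension-free lattice generation.**
>
> 1. The nodes of stage $t$ are all $\varphi=(\varphi_1,\dots,\varphi_m)$ in which every $\varphi_l\in\mathbb R^d$ is a sum $\pm\beta_0\pm\dots\pm\beta_{t-1}$.
> 2. For every $\zeta\in\{-1,1\}^m$, connect $\varphi$ to $\varphi^\zeta=(\varphi_l+\zeta_l\beta_t)_{l\in[m]}$ with probability $2^{-m}$.
> 3. Draw independent complex normal variables $A_{0lj}$ and $B_{tlj}$, and set $A_{t+1,lj}=\kappa_{tj}A_{tlj}+(1-\kappa_{tj}^2)^{1/2}B_{tlj}$.
> 4. Assign the states $\bar\xi_t(\varphi)_j=\sigma_{tj}m^{-1/2}\sum_{l=1}^m\operatorname{Re}(A_{tlj}e^{\mathrm i\varphi_{lj}})$.

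The width is at most $M^m$, and only the states are random. The next lemma shows that every node and every arc has exactly the right distribution, while different arcs leaving a node are nearly uncorrelated.

LEMMA 3. *Fix a node $\varphi$ of stage $t<T$.*

1. *The state $\bar\xi_t(\varphi)$ has the distribution of $\xi_t$, and $\bar\xi_{t+1}(\varphi^\zeta)=\Theta\bar\xi_t(\varphi)+G^\zeta$. The vectors $G^\zeta$ are standard normal, jointly Gaussian, and jointly independent of $\bar\xi_t(\varphi)$. Different coordinates are independent.*
2. *Let $c_j$ be the correlation of $G^\zeta_j$ and $G^{\zeta'}_j$. For independent uniform $\zeta,\zeta'$, every multi-index $\nu$, and every integer $2\le r\le|\nu|:=\sum_j\nu_j$,*

$$0\le\mathbb Ec_j\le\frac1{mT},\qquad\mathbb E\prod_j|c_j|^{\nu_j}\le\Big(\frac{2r}m\Big)^{r/2}.\tag{3}$$

*Proof.* Fix a coordinate and omit $j$. By rotation invariance, the variables

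$$z=\frac1{\sqrt m}\sum_l\operatorname{Re}(A_{tl}e^{\mathrm i\varphi_l}),\quad g_0=\frac1{\sqrt m}\sum_l\operatorname{Re}(B_{tl}e^{\mathrm i\varphi_l}),\quad g_l=-\operatorname{Im}(A_{t+1,l}e^{\mathrm i\varphi_l}),\ l\in[m],$$

are independent and standard normal. We have $\bar\xi_t(\varphi)=\sigma_tz$. Inserting $e^{\mathrm i\zeta_l\beta_t}=\cos\beta_t+\mathrm i\zeta_l\sin\beta_t$ gives

$$\bar\xi_{t+1}(\varphi^\zeta)=\theta\sigma_tz+\sqrt q\,g_0+\sqrt{\frac{1-q}m}\sum_l\zeta_lg_l,\qquad q=1-\frac{\sin^2\beta_t}{\sin^2\alpha_t}.$$

This proves the first part and shows that $c_j=q_j+(1-q_j)\langle\zeta,\zeta'\rangle/m$.

The first bound in (3) follows from $0\le q_j\le2\eta\sqrt T\le1/(mT)$. Moreover, $|c_j|\le\min\{1,\,m^{-1/2}+|\langle\zeta,\zeta'\rangle|/m\}$ for all $j$. By Khintchine's inequality, the second entry has $L^r$ norm at most $(1+\sqrt{r-1})/\sqrt m\le\sqrt{2r/m}$. □

### 2.3. Error Analysis

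By (3), the successors of a node integrate linear functions almost exactly, and terms of higher order with relative error $O(m^{-1/2})$. It remains to show that the higher-order terms of the value functions are small in total.

We use two standard facts about the orthonormal Hermite polynomials $H_\nu$ (Janson 1997, Chapters 3–5). First, let $Z,Z'$ be standard normal vectors whose coordinate pairs are independent and jointly Gaussian with correlations $c_j$. Then

$$\mathbb E[H_\nu(Z')\mid Z]=\prod_jc_j^{\nu_j}\,H_\nu(Z).\tag{4}$$

Second, let $F$ belong to the $k$-th Wiener chaos, and let $f_k$ be the part of degree $k$ in the Hermite expansion of a function $f$. For $\ell\ge1$,

$$\|F\|_{\ell+1}\le\ell^{k/2}\|F\|_2,\qquad\|f_k\|_2\le\ell^{k/2}\|f\|_{1+1/\ell}.\tag{5}$$

The first inequality is hypercontractivity, and the second follows from it by duality.

THEOREM 1. *Let Assumption 1 hold with $\Theta=\theta I$. In every dimension, Algorithm 1 has width at most $(8mT^3)^m$, and every normalized problem satisfies*

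$$\mathbb E\Delta\le9T\sqrt{|S|/m}.$$

*Proof.* Fix $s$ and put $\rho_t=\cos\alpha_t$. For $t\ge1$, let $v_{t\nu}$ and $a_{t\nu}$ be the Hermite coefficients of $V_t(s,\xi_t)$ and $a_t(s,\xi_t)$ as functions of $\xi_t/\sigma_t$. Write $k=|\nu|$.

By Lemma 3, the standardized states of two successors of a node have correlation $\rho_t^2+(1-\rho_t^2)c_1$ in each coordinate. The second term of $e_t$ is the conditional mean of the first, given the state of the node. Hence (4) gives

$$\mathbb Ee_t(s,\varphi)^2=\sum_\nu v_{t+1,\nu}^2\Big(\mathbb E\big(\rho_t^2+(1-\rho_t^2)c_1\big)^k-\rho_t^{2k}\Big).$$

Let $J$ be binomial with $k$ trials and success probability $1-\rho_t^2$. The bracket equals $\sum_{r\ge1}\mathbb P[J=r]\,\mathbb Ec_1^r$. Conditioning on the first success shows that $\mathbb P[J\ge2]\le\mathbb P[J\ge1]^2$. By (3), the bracket is therefore at most

$$\frac{1-\rho_t^{2k}}{mT}+\frac{16}m(1-\rho_t^k)^2\,\mathbb 1_{\{k\ge2\}}.\tag{6}$$

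For the first term, orthogonality of martingale increments yields

$$\sum_{t<T}\sum_\nu(1-\rho_t^{2k})v_{t+1,\nu}^2=\operatorname{Var}\Big(\sum_{t=1}^Ta_t(s,\xi_t)\Big)\le T^2.\tag{7}$$

For the second term, fix $\nu$ with $k\ge2$, omit it from the notation, and put $\gamma_t=1-\rho_t^k$. For $1\le t<T$ and $y=\sigma_t^{-2}$, we have $\rho_{t-1}^2=1-y$ and $\rho_t^2\le1/(1+y)$. Convexity gives $2-(1-y)^{k/2}\le(1+y)^{k/2}$, and thus $\gamma_{t-1}\rho_t^k\le\gamma_t$. Consequently,

$$\gamma_t-\gamma_{t-1}\rho_t^{2k}\ge\gamma_t^2.$$

Since $v_t-a_t=\rho_t^kv_{t+1}$, we have $2v_ta_t\ge v_t^2-\rho_t^{2k}v_{t+1}^2$, where the last term is absent for $t=T$. Multiply by $\gamma_{t-1}$, sum, and use $\gamma_0=1$:

$$\sum_{t=1}^T\gamma_{t-1}^2v_t^2\le2\sum_{t=1}^T\gamma_{t-1}v_ta_t.$$

By the Cauchy–Schwarz inequality, the left side is at most $4\sum_ta_t^2$. Summing over $\nu$ and using (6) and (7), we obtain $\sum_t\mathbb Ee_t(s,\Phi_t)^2\le65T/m$. Lemma 1 now gives

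$$\mathbb E\Delta\le\Big(T\sum_s\sum_t\mathbb Ee_t(s,\Phi_t)^2\Big)^{1/2}\le9T\sqrt{|S|/m}.\qquad\square$$

The next result allows different autoregressive coefficients, many endogenous states, and delay costs that are concentrated on a few stages or on rare events.

THEOREM 2. *Let Assumption 1 hold and put $a_t^*=\max_s|a_t(s,\xi_t)|$. Suppose that*

$$\sum_{t=1}^T\|a_t^*\|_1\le\Lambda,\qquad\sum_{t=1}^T\|a_t^*\|_2\le\Lambda_2,\qquad0<\Lambda\le\Lambda_2,$$

*and let $\ell\ge2+\ln(T|S|\Lambda_2/\Lambda)$ be an integer. For $m\ge32\ell^5$, Algorithm 1 satisfies*

$$\mathbb E\Delta\le125\,\ell^3\Lambda/\sqrt m.$$

*In particular, for $\varepsilon\le1$, width $\exp(C\varepsilon^{-2}\ell^6\ln^3(\ell T/\varepsilon))$ suffices for $\mathbb E\Delta\le\varepsilon\Lambda$ in every dimension.*

*Proof.* By (2), $e_t$ is a sum of contributions from the delay costs $a_u$ with $u>t$. Fix $t<u$ and a node $\varphi$ of stage $t$. Put $n=u-t$, condition on $\bar\xi_t(\varphi)=x$, and define, for a given $s$,

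$$f(z)=a_u\big(s,\Theta^nx+(\sigma_{nj}z_j)_j\big),\qquad h(g)=K^{n-1}a_u(s,\Theta x+g).$$

Given $\xi_t=x$, the correlation of $\xi_{uj}$ and $G_{t+1,j}$ is $\theta_j^{n-1}/\sigma_{nj}\le n^{-1/2}$. By (4), $\|h_k\|_2\le n^{-k/2}\|f_k\|_2$.

The contribution of $a_u$ to $e_t(s,\varphi)$ is $\sum_{k\ge1}Q_k$, where $Q_k=2^{-m}\sum_\zeta h_k(G^\zeta)$ lies in the $k$-th Wiener chaos. By (3), (4), and $n\le T$,

$$\|Q_1\|_2\le\frac{\|f_1\|_2}{n\sqrt m},\qquad\|Q_k\|_2\le\Big(\frac{2r}m\Big)^{r/4}\frac{\|f_k\|_2}n\quad(2\le r\le k).\tag{8}$$

Put $p=1+1/\ell$. For $2\le k\le\ell$, take $r=k$ and note that $2k\ell^4/m\le1/16$. Both inequalities in (5) then give

$$\Big\|\sum_{k=1}^{\ell}Q_k\Big\|_{\ell+1}\le\frac{\|f\|_p}n\Big(\frac\ell{\sqrt m}+\sum_{k=2}^\ell\Big(\frac{2k\ell^4}m\Big)^{k/4}\Big)\le\frac{\ell^2\|f\|_p}{n\sqrt m}\Big(1+\sum_{k\ge2}\frac{\sqrt{2k}}{2^{k-2}}\Big)\le\frac{6\ell^2\|f\|_p}{n\sqrt m}.$$

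For $k>\ell$, take $r=\ell$. By orthogonality and the choice of $\ell$,

$$\Big\|\sum_{k>\ell}Q_k\Big\|_2\le\sqrt{\frac{2\ell}m}\,(2\ell)^{2-\ell}\,\frac{\|f\|_2}n\le\frac{\sqrt{2\ell}\,\Lambda}{|S|\Lambda_2}\,\frac{\|f\|_2}{n\sqrt m}.$$

Taking the maximum over $s$ costs a factor $|S|^{1/(\ell+1)}\le e$ in the first bound and at most $|S|$ in the second. We integrate over $x$, which is distributed as $\xi_t$, and use Jensen's inequality. The expected maximal contribution is at most

$$\frac1{n\sqrt m}\Big(6e\ell^2\|a_u^*\|_p+\sqrt{2\ell}\,\frac\Lambda{\Lambda_2}\|a_u^*\|_2\Big).$$

Finally, $\sum_{n\le T}1/n\le\ell$. Interpolation between $L^1$ and $L^2$, followed by Hölder's inequality, gives $\sum_u\|a_u^*\|_p\le\Lambda(\Lambda_2/\Lambda)^{2/(\ell+1)}\le e^2\Lambda$. Lemma 1 yields the error bound, and Lemma 2 yields the width. □

### 2.4. Examples

*Optimal stopping.* Let $g_t(\xi_t)\ge0$ be square integrable payoffs with $v>0$. The delay cost vanishes after stopping and otherwise equals $(g_t-KV_{t+1})^+\le g_t$. By (2), we may take $\Lambda=v$ and $\Lambda_2=\sum_{t=0}^T\|g_t(\xi_t)\|_2$. Theorem 2 thus bounds the *relative* error, without any regularity of the payoffs in space or time.

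*Gas storage.* Suppose that a storage has integer levels between zero and its capacity. Up to $r$ units per stage can be bought or sold at a price $p_t(\xi_t)\ge0$, such as the spot price of the multi-factor model in Löhndorf and Wozabal (n.d.). Put $p^*=\max_tp_t(\xi_t)$.

A storage can copy the trades of one whose level differs by a unit until it meets a boundary, where it trades one unit less. The value of an extra unit therefore lies between zero and the expected maximum of the remaining prices. Hence we may take $\Lambda=2rT\|p^*\|_1$ and $\Lambda_2=2rT\|p^*\|_2$. The number of levels enters $m$ only through its logarithm.

REMARK 1. Let $S$ be a compact metric space, suppose the maxima are attained, and let all $V_t(\cdot,x)$ be $L$-Lipschitz. Replacing $S$ by an $h$-net changes $\max_s|e_t|$ by at most $2Lh$. Both theorems then hold with $|S|$ replaced by the size of the net and an additional error $2LhT$.

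REMARK 2. One deterministic lattice can serve a large finite family $\mathcal F$ of problems. Suppose that the total reward from stage 1 on is always at most $B$ in absolute value. Merge the roots of $J>2B^2h^{-2}\ln|\mathcal F|$ independent lattices and enter each with probability $1/J$. The resulting $\Delta$ is at most the average of the individual errors. By Hoeffding's inequality, some realization has error at most $\mathbb E\Delta+h$ for every problem in $\mathcal F$.

## 3. The Minimal Size of a Lattice

In this section, $\Theta=I$ and the random lattice is arbitrary. In Section 3.1, we show that a node of a lattice with accurate conditional characteristic functions must carry information about its past on every time scale. In Section 3.2, we derive this accuracy from the accuracy of optimal values.

### 3.1. Information Carried by a Node

Write $\bar\xi_t=\bar\xi_t(\Phi_t)$, and let $\tau\le T$ be a random stage independent of the lattice and its chain. Let $\mathbb E_t$ denote conditioning on the lattice, $\tau$, and $\Phi_0,\dots,\Phi_t$. Define

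$$\chi_t(\omega)=\big|\mathbb E_te^{\mathrm i\langle\omega,\bar\xi_{t+1}-\bar\xi_t\rangle}-e^{-|\omega|^2/2}\big|.$$

Let $I_t$ be the mutual information of $\Phi_{t+1}$ and $\Phi_\tau$ under the same conditioning. If the width is at most $N$, the chain rule gives

$$\mathbb E\sum_{t<\tau}I_t\le\ln N.\tag{9}$$

LEMMA 4. *Let $\varepsilon$ be below a sufficiently small absolute constant, let $n\ge\varepsilon^{-5}$ be an integer, and let $\tau\ge2n$. Suppose that*

$$\mathbb E\|\chi_{\tau-k}\|_{L^2(\mu)}\le\varepsilon w\tag{10}$$

*for all $k\in[2n]$, all $w\ge1/n$, and all probability measures $\mu$ on $\{|\omega|^2\le w\}$. Then*

$$\sum_{k=n+1}^{2n}\mathbb EI_{\tau-k}\ge c\min\{d,\varepsilon^{-2}\}.$$

*Proof.* Put $\delta=\max\{\varepsilon,d^{-1/2}\}$ and $\lambda=e^{-1/(2n)}$. All stages below lie at fixed distances of at most $2n$ before $\tau$.

Let $\mu_0$ be uniform on the sphere $|\omega|^2=1/n$. The functions $f\in L^2(\mu_0)$ with $f(-\omega)=\overline{f(\omega)}$ form a real Hilbert space with norm $\|\cdot\|$. It contains the unit vectors $\Psi_t(\omega)=e^{\mathrm i\langle\omega,\bar\xi_t\rangle}$. Write

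$$\Psi_{t+1}=\lambda\Psi_t+r_t+D_t,\qquad D_t=\Psi_{t+1}-\mathbb E_t\Psi_{t+1}.$$

*Step 1: Moments.* By (10), $\mathbb E\|r_t\|\le\varepsilon/n$. Also, $\mathbb E_t\|D_t\|^2=1-\|\mathbb E_t\Psi_{t+1}\|^2$ differs by at most $2\|r_t\|$ from $1-\lambda^2\in[1/(2n),1/n]$.

For $t<t'\le\tau$, telescoping gives

$$\big|\mathbb E_te^{\mathrm i\langle\omega,\bar\xi_{t'}-\bar\xi_t\rangle}-e^{-(t'-t)|\omega|^2/2}\big|\le\chi^*(\omega):=\sum_{u=t}^{t'-1}\mathbb E_t\chi_u(\omega).$$

The kernel of the conditional covariance $\operatorname{Cov}_t\Psi_{t'}$ is therefore bounded in modulus by

$$\chi^*(\omega+\omega')+\chi^*(\omega)+\chi^*(\omega')+(t'-t)|\langle\omega,\omega'\rangle|.$$

The Hilbert–Schmidt norm is the $L^2(\mu_0\otimes\mu_0)$ norm of the kernel, and $\langle\omega,\omega'\rangle$ has norm $1/(n\sqrt d)$. Applying (10) to $\mu_0$ and $\mu_0*\mu_0$ yields

$$\mathbb E\|\operatorname{Cov}_t\Psi_{t'}\|_{HS}\le7\delta(t'-t)/n.$$

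By Markov's inequality, the event

$$\Gamma_t=\Big\{\|r_t\|\le\frac1{8n},\ \ \|\operatorname{Cov}_t\Psi_{t+1}\|_{HS}\le\frac{56\delta}n,\ \ \|\operatorname{Cov}_t\Psi_\tau\|_{HS}\le112\delta\Big\}$$

has probability at least $1/2$. On $\Gamma_t$, we have $1/(4n)\le\mathbb E_t\|D_t\|^2\le2/n$.

*Step 2: Large increments.* Let $L=\lceil\delta^{-2}\rceil$ and

$$J_t=\|\Psi_{t+1}-\Psi_t\|^2,\qquad J_t'=\frac2{L^2}\int\big(1-\cos\langle L\omega,\bar\xi_{t+1}-\bar\xi_t\rangle\big)\,\mu_0(d\omega).$$

Since $|\sin Ly|\le L|\sin y|$, we have $J_t'\le\min\{J_t,4/L^2\}$. Apply (10) to the distributions of $\omega$ and $L\omega$. As $n\ge\varepsilon^{-5}$,

$$\mathbb E(J_t-J_t')\le\frac{L^2}{4n^2}+\frac{4\varepsilon}n\le\frac{5\varepsilon}n.$$

On $\Gamma_t$, we have $\|D_t\|\le\sqrt{J_t}+1/L$. If also $\|D_t\|>5/L$, it follows that $\|D_t\|^2\le3(J_t-J_t')$. Define

$$D_t'=\mathbb 1_{\Gamma_t}\mathbb 1_{\{\|D_t\|\le5/L\}}D_t,\qquad\tilde D_t=D_t'-\mathbb E_tD_t'.$$

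Then $\|\tilde D_t\|\le10\delta^2$, $\operatorname{Cov}_t\tilde D_t\preceq\mathbb 1_{\Gamma_t}\operatorname{Cov}_t\Psi_{t+1}$, and

$$\mathbb E\langle\tilde D_t,D_t\rangle=\mathbb E\|D_t'\|^2\ge\frac1{8n}-\frac{15\varepsilon}n\ge\frac1{10n}.\tag{11}$$

*Step 3: The final node is correlated with the increments.* Let $W=\{\tau-2n,\dots,\tau-n-1\}$ and $U=\sum_{t\in W}\tilde D_t$. This martingale sum has bounded increments with conditional variances at most $2/n$. Expanding its second and fourth powers gives $\mathbb E\|U\|^4\le C$. Next,

$$\Psi_\tau=\lambda^{2n}\Psi_{\tau-2n}+\sum_{t=\tau-2n}^{\tau-1}\lambda^{\tau-t-1}D_t+R,\qquad R=\sum_{t=\tau-2n}^{\tau-1}\lambda^{\tau-t-1}r_t.$$

We have $\mathbb E\|R\|\le2\varepsilon$. We also have $\mathbb E\|R\|^2\le C$, because all other terms in the decomposition are bounded in mean square. By interpolation, $\|R\|$ has $L^{4/3}$ norm at most $C\sqrt\varepsilon$. Hölder's inequality, martingale orthogonality, and (11) give, for small $\varepsilon$,

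$$\sum_{t\in W}\mathbb E\langle\tilde D_t,\Psi_\tau\rangle\ge\frac1{10e}-C\sqrt\varepsilon\ge\frac1{30}.\tag{12}$$

*Step 4: Correlation requires information.* Under the conditioning of $\mathbb E_t$, the variable $Z_t=\langle\tilde D_t,\Psi_\tau-\mathbb E_t\Psi_\tau\rangle$ is a function of $(\Phi_{t+1},\Phi_\tau)$ bounded by $20\delta^2$. If these two nodes are drawn independently from their conditional distributions, it has mean zero and variance

$$\langle\operatorname{Cov}_t\tilde D_t,\operatorname{Cov}_t\Psi_\tau\rangle_{HS}\le10^4\delta^2/n.$$

We use the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}g\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^g$, together with $e^y\le1+y+y^2$ for $|y|\le1$. For $0<b\le1/(20\delta^2)$, they give

$$I_t\ge b\,\mathbb E_tZ_t-10^4b^2\delta^2/n.$$

By (12), $\sum_{t\in W}\mathbb EI_t\ge b/30-10^4b^2\delta^2$. The choice $b=10^{-6}\delta^{-2}$ proves the lemma. □

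### 3.2. Matching Bounds

Fix $S$ with $|S|\ge2$. Let $N^*(d,T,\varepsilon)$ be the smallest $N$ for which some random lattice of width at most $N$ satisfies $\mathbb E|\bar v-v|\le\varepsilon T$ for every normalized problem with state set $S$.

THEOREM 3. *Consider the Gaussian random walk. There are constants $c,C,\varepsilon_0>0$, depending only on $|S|$, such that for all $d\ge1$, $\varepsilon\le\varepsilon_0$, and $T\ge\varepsilon^{-6}$,*

$$T^{\,c\min\{d,\varepsilon^{-2}\}}\le N^*(d,T,\varepsilon)\le T^{\,C\min\{d,\varepsilon^{-2}\}}.$$

*Proof. Lower bound.* States can be duplicated, so we take $S=\{-1,1\}$. For a bounded continuous $f$, let $F_t=\sum_{u=t}^TK^{u-t}f$ be the fair price of an asset with dividends $f(\xi_u)$. Allow all transitions and set

$$C_t(s,s',x)=sF_t(x)-s'KF_{t+1}(x).$$

Then $V_t(s,\cdot)=sF_t$ and $a_t(s,\cdot)=sf$. On the lattice, the decision maker collects the absolute value of every one-step pricing error. Backward induction and scaling of $f$ show that an admissible lattice satisfies

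$$\sum_{t<T}\mathbb E\big|\mathbb E_tF_{t+1}(\bar\xi_{t+1})-KF_{t+1}(\bar\xi_t)\big|=\mathbb E(\bar v-v)\le\varepsilon T\Big(\frac1T\sum_{t=1}^T\mathbb Ef(\xi_t)^2\Big)^{1/2}.\tag{13}$$

Let $\mu$ be supported on $\{|\omega|^2\le w\}$, where $w\ge8/T$. Independently of the lattice, draw $\omega_1,\dots,\omega_J$ from $\mu$ and standard normal $g_j,g_j'$, all independent. Use the test function

$$f(x)=J^{-1/2}\sum_{j=1}^J\big(g_j\cos\langle\omega_j,x\rangle+g_j'\sin\langle\omega_j,x\rangle\big).$$

Since $\mathbb Ef(x)^2=1$ for every $x$, the right side of (13) has mean at most $\varepsilon T$. Given the frequencies, the lattice, and the node, the pricing error is centered normal with variance $J^{-1}\sum_jb_t(\omega_j)^2\chi_t(\omega_j)^2$. Here

$$b_t(\omega)=\sum_{k=0}^{T-t-1}e^{-k|\omega|^2/2}\ge\Big(\frac2T+\frac w2\Big)^{-1}\ge\frac4{3w}\qquad\text{for }t\le T/2.$$

Averaging (13) over $f$ and letting $J\to\infty$ gives

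$$\sum_{t\le T/2}\mathbb E\|\chi_t\|_{L^2(\mu)}\le\frac34\sqrt{\frac\pi2}\,\varepsilon Tw\le\varepsilon Tw.$$

Choose $\tau$ uniformly among the integers in $[T/4,T/2]$, of which there are at least $T/8$. Then (10) holds with $8\varepsilon$ in place of $\varepsilon$ for every $n\le T/8$. Apply Lemma 4 to all powers of two $n\in[\varepsilon^{-5},T/8]$. There are at least $c\ln T$ of them, and their ranges of $k$ are disjoint. By (9), $\ln N^*\ge c\min\{d,\varepsilon^{-2}\}\ln T$.

*Upper bound.* Theorem 1 with $m=\lceil81|S|/\varepsilon^2\rceil$ gives $N^*\le T^{C/\varepsilon^2}$. To prove $N^*\le T^{Cd}$, we use a stratified grid.

Partition $\mathbb R$ into intervals of length $h=T^{-2}$ covering $[-1/h,1/h]$ and two half-lines. Use the product cells to partition the range of $\xi_t/\sqrt t$. Give each cell $T^3$ nodes, with states drawn independently from the distribution of $\xi_t$ conditional on that cell. The chain moves between cells with the true conditional probabilities and picks a node of the new cell uniformly. The width is $T^3(2T^4+2)^d\le T^{8d}$.

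Let $\Pi$ be the conditional expectation given the cell. Each one-dimensional conditional distribution is log-concave with variance at most $2h^2$. A log-concave distribution on the line has Poincaré constant at most 12 times its variance (Bobkov 1999). By tensorization, $\|g-\Pi g\|_2^2\le24h^2\|\nabla g\|_2^2$.

In standardized coordinates, $K$ is self-adjoint and multiplies $H_\nu$ by $\rho^{|\nu|}$, where $\rho^2=t/(t+1)$. Hence $\|\nabla Kf\|_2^2=\sum_kk\rho^{2k}\|f_k\|_2^2\le T\|f\|_2^2$, and

$$\|\Pi K\Pi-K\|\le2\|(I-\Pi)K\|\le10T^{-3/2}.$$

For $f=V_{t+1}(s,\cdot)$, the error $e_t(s,\Phi_t)$ is the sum of $(\Pi K\Pi-K)f$ at the state of the node and a sampling error with second moment at most $T^{-3}\|f\|_2^2$. Since $\|f\|_2\le T$, Lemma 1 gives $\mathbb E\Delta\le11|S|\sqrt T\le\varepsilon T$. □

The hard instances in this proof are trading problems. At higher accuracy, optimal stopping alone forces exponential width.

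COROLLARY 1. *Let $d$ be sufficiently large and $T=d^3$. Suppose that a random lattice for the Gaussian random walk satisfies $\mathbb E|\bar v-v|\le d^{-7}$ for every stopping problem with payoffs in $[0,1]$. Then its width is at least $e^{cd}$.*

*Proof.* Let $f$ be $\cos\langle\omega,\cdot\rangle$ or $\sin\langle\omega,\cdot\rangle$. Consider the two problems that pay $(1\pm Kf)/2$ in stage $t$, $(1\pm f)/2$ in stage $t+1$, and zero otherwise. Their true values add to one. Their expected lattice values add to $1+\frac12\mathbb E|\mathbb E_tf(\bar\xi_{t+1})-Kf(\bar\xi_t)|$. Hence $\mathbb E\chi_t(\omega)\le8d^{-7}$.

Since $\chi_t\le2$, we get $\mathbb E\|\chi_t\|_{L^2(\mu)}\le4d^{-7/2}$ for every $\mu$. Thus (10) holds with $\varepsilon=d^{-1/2}$, $n=\lceil d^{5/2}\rceil$, and $\tau=T$. The claim follows from Lemma 4 and (9). □

Both lower bounds apply to quantization lattices of every Wasserstein order. They also apply to every problem-independent stochastic mesh whose weights are nonnegative and add to one.

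## 4. Conclusion

For Gaussian random walks and normalized problems with a fixed number of endogenous states, lattices of fixed accuracy can have polynomial size in the horizon, whatever the dimension. For small $\varepsilon$ and long horizons, the optimal degree is of order $\min\{d,\varepsilon^{-2}\}$. In high dimension, the lattices that attain it are far from the process in Wasserstein distance. Each of their nodes has the full dispersion of the process. This agrees with the conjecture of Löhndorf and Wozabal, but does not prove it for higher-order Wasserstein lattices.

Our guarantees concern the optimal value and the first-stage decision, and our constants are too large for direct use. It remains open how to turn the lattice solution into an equally accurate policy for all stages of the true process, and which non-Gaussian processes admit lattices of dimension-free size.

## References

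Bally V, Pagès G (2003) A quantization algorithm for solving multidimensional discrete-time optimal stopping problems. *Bernoulli* 9(6):1003–1049.

Barak B, Gopalan P, Håstad J, Meka R, Raghavendra P, Steurer D (2015) Making the long code shorter. *SIAM Journal on Computing* 44(5):1287–1324.

Belomestny D, Schoenmakers J, Zorina V (2024) Weighted mesh algorithms for general Markov decision processes: Convergence and tractability. arXiv:2407.00388.

Bobkov SG (1999) Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability* 27(4):1903–1921.

Braverman M, Garg S, Woodruff DP (2020) The coin problem with applications to data streams. *Proceedings of FOCS 2020*.

Bray RL (2022) A comment on "Using randomization to break the curse of dimensionality". *Econometrica* 90(4):1915–1929.

Broadie M, Glasserman P (2004) A stochastic mesh method for pricing high-dimensional American options. *Journal of Computational Finance* 7:35–72.

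Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chen Y, Goldberg DA (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Hutchinson MF (1989) A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation* 18(3):1059–1076.

Janson S (1997) *Gaussian Hilbert Spaces* (Cambridge University Press).

Johnson WB, Lindenstrauss J (1984) Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26:189–206.

Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49:193–208.

Klartag B, Regev O (2011) Quantum one-way communication can be exponentially stronger than classical communication. *Proceedings of STOC 2011*.

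Löhndorf N, Wozabal D (n.d.) A quasi-Newton algorithm for optimal discretization of Markov processes. Manuscript.

Park H, Hanasusanto GA (2025) Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.

Rahimi A, Recht B (2007) Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems* 20.

Redmann M (2022) Solving high-dimensional optimal stopping problems using optimization based model order reduction. arXiv:2205.08951.

Rust J (1997) Using randomization to break the curse of dimensionality. *Econometrica* 65(3):487–516.

Shapiro A (2006) On complexity of multistage stochastic programs. *Operations Research Letters* 34(1):1–8.
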